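# A note on multiflow locking without the Eulerian condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The locking theorems of Karzanov–Lomonosov and Hirai describe the families of terminal cuts, and of partial cuts, for which one multiflow can attain all minimum cut values simultaneously. The multiflow can be chosen integral under an Eulerian condition. We ask what fraction of every minimum cut can be attained by edge-disjoint paths when no such condition is assumed.

For every laminar family of partial cuts and every undirected network, we obtain edge-disjoint paths of which at least $\frac23\kappa-4$ join the two sides of each member, where $\kappa$ is the minimum cut value of that member. This property characterizes laminar families. The coefficient $2/3$ is best possible for every laminar family other than a chain. The proof locks the family exactly by edge-disjoint trees, and converts the trees into paths by necklace splitting.

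## 1 Introduction

A *network* $(G,T)$ consists of a finite undirected graph $G=(VG,EG)$ and a set $T\subseteq VG$ of *terminals*. The other nodes are *inner*. Edges have unit capacity, and larger integer capacities are represented by parallel edges. A *multiflow* assigns nonnegative values to paths joining distinct terminals, with total value at most one on each edge. Paths may pass through terminals. An *integral* multiflow is thus a set of edge-disjoint paths.

A *partial cut* is an unordered pair $(A,B)$ of disjoint nonempty subsets of $T$. Let $\kappa_{A,B}$ be the minimum size of an edge cut separating $A$ from $B$. For a multiflow $f$, let $f(A,B)$ be the total value of its paths with one end in $A$ and the other in $B$. We say that $f$ *locks* a family $\mathcal A$ of partial cuts if $f(A,B)=\kappa_{A,B}$ for all $(A,B)\in\mathcal A$. The family is *lockable* if such an $f$ exists in every network with terminal set $T$. All families of partial cuts below are nonempty.

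Partial cuts $(A,B)$ and $(C,D)$ are *laminar* if their sides can be named so that $A\subseteq C$ and $B\supseteq D$. Otherwise they *cross*. They cross *regularly* if $A\cup B=C\cup D$, and *irregularly* if not. A family is *laminar* if no two members cross.

Lovász [10] and Cherkassky [3] proved that the cuts $(\{s\},T\setminus\{s\})$ form a lockable family. Karzanov and Lomonosov [8] characterized the lockable families of bipartitions, and Hirai extended their theorem to partial cuts.

**Theorem 1.1** ([5]). *A family $\mathcal A$ is lockable if and only if no three members cross pairwise and no two cross irregularly. In that case an integral locking multiflow exists whenever all nodes outside $\bigcap_{(A,B)\in\mathcal A}(A\cup B)$ have even degree.*

Without the parity assumption, integral locking fails already in a star with three terminal leaves. For non-Eulerian networks, Mader's theorem [12] gives the maximum total number of paths. Hirai and Pap [6] extended it to tree-metric weights, that is, to a nonnegative combination of the values $f(A,B)$ over a laminar family of bipartitions. Sadli and Sebő [13] showed that the vectors counting path ends at the individual terminals form a jump system. These results concern a single sum, or singleton cuts.

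The aim of this note is a guarantee for every member of a family at once. Call $\mathcal A$ *integrally $(\gamma,\beta)$-lockable* if every network $(G,T)$ has an integral multiflow $f$ with
$$f(A,B)\ge \gamma\,\kappa_{A,B}-\beta\qquad\text{for all }(A,B)\in\mathcal A .$$
Our main result is the following.

**Theorem 1.2.** *A family of partial cuts is integrally $(2/3,4)$-lockable if and only if it is laminar. In addition, if it is laminar, then every network has a (possibly different) integral multiflow with $f(A,B)\ge\lfloor\kappa_{A,B}/2\rfloor$ for all its members.*

The additive loss is an absolute constant, although a laminar family can have $\Theta(|T|^2)$ members [5]. It cannot be made smaller than $1$; see Section 3.

To discuss the coefficient, let $\gamma(\mathcal A)$ be the supremum of those $\gamma$ for which $\mathcal A$ is integrally $(\gamma,\beta)$-lockable with some $\beta$. A *chain* is a family that can be listed as $(A_1,B_1),\dots,(A_k,B_k)$ with $A_1\subseteq\dots\subseteq A_k$ and $B_1\supseteq\dots\supseteq B_k$.

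**Theorem 1.3.** *If $\mathcal A$ is a chain, then $\gamma(\mathcal A)=1$. If $\mathcal A$ is laminar but not a chain, then $\gamma(\mathcal A)=2/3$. If $\mathcal A$ is not laminar, then $\gamma(\mathcal A)\le3/5$, and if it is moreover lockable, then $\gamma(\mathcal A)\le1/2$.*

Exact locking is restored when paths are replaced by trees. A set of edge-disjoint trees in $G$ *locks* $\mathcal A$ if, for each $(A,B)\in\mathcal A$, exactly $\kappa_{A,B}$ of the trees meet both $A$ and $B$.

**Theorem 1.4.** *A family of partial cuts is locked by edge-disjoint trees in every network if and only if it is laminar.*

We prove Theorem 1.4 by a standard deletion–contraction technique, familiar from Tutte's linking theorem [14] and the reduction lemma for element-connectivity [2]. A random choice of paths in the trees then gives $2/3$ of every minimum cut in expectation. The main work is to make one choice that is good for all cuts.

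For paths in a tree, rounding with constant additive error is known [9]. Here we must round branching subtrees, whose parity constraints link choices at arbitrary distances. We reduce this problem to the fair splitting theorem of Alishahi and Meunier [1], and finish by repeated halving as in [11].

## 2 Proof

We prove the two directions of Theorems 1.2 and 1.4 together, and then complete the proof of Theorem 1.3.

**Only-if part.** Suppose that $(A,B),(C,D)\in\mathcal A$ cross. Give each terminal a *type* in $\{+,-,0\}^2$. The first coordinate is $+$ on $A$, $-$ on $B$, and $0$ elsewhere. The second is defined likewise from $(C,D)$. Crossing means that, for each $a,b\in\{+,-\}$, one of the types $(a,b),(a,0),(0,b)$ occurs.

We claim that, up to exchanging the two partial cuts or the sides of either, the types in one row of the following table all occur. The last three columns are explained below.

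| Case | Types | Network | $\kappa_1,\kappa_2$ | Inequality |
|---|---|---|---|---|
| 1 | $(+,+),\ (-,-),\ (+,-),\ (-,+)$ | grid | $2n,2n$ | $f_1+f_2\le2n$ |
| 2 | $s:(+,0),\ t:(-,+),\ u:(-,-)$ | path $t,s,u$ | $2n,n$ | $f_1+2f_2\le2n$ |
| 3 | $s:(+,0),\ t:(-,-),\ u:(0,+)$ | triangle | $2n,2n$ | $f_1+f_2\le2n$ |
| 4 | $s:(+,0),\ s':(-,0),\ t:(0,+),\ t':(0,-)$ | cycle $s,t,s',t'$ | $2n,2n$ | $f_1+f_2\le2n$ |
| 5 | $s:(+,0),\ s':(-,0),\ t:(+,+),\ t':(-,-)$ | path $t,s',s,t'$ | $3n,n$ | $f_1+2f_2\le3n$ |

A regular crossing gives Case 1. Otherwise we may assume that $(+,0)$ occurs.

Suppose that $(-,0)$ also occurs. Take terminals in $C$ and $D$, of types $(a,+)$ and $(a',-)$. We obtain Case 4 if $a=a'=0$, Case 3 if exactly one of $a,a'$ is zero, Case 2 if $a=a'\ne0$, and Case 5 if $a=-a'\ne0$.

Suppose that $(-,0)$ does not occur. Since $B\ne\emptyset$, we may assume that $(-,-)$ occurs. By crossing, $(-,+)$ or $(0,+)$ occurs, which gives Case 2 or 3. This proves the claim.

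Fix $n\ge1$. In Cases 2–5, take the indicated graph with every edge repeated $n$ times. In Case 1, place the four terminals at the left, right, top and bottom, in the listed order. Join left to right by $n$ horizontal lines, and top to bottom by $n$ vertical lines. Replace each of the $n^2$ crossings by a 4-cycle whose nodes receive the four incident edges in their cyclic order. In all cases the remaining terminals are isolated.

Write $\kappa_1,\kappa_2$ for $\kappa_{A,B},\kappa_{C,D}$, and $f_1,f_2$ for the corresponding values of an integral multiflow. In Cases 2–5 the cut values are immediate. The inequality follows by counting the edges at $t$ in Case 3, and by counting all edges in Cases 2, 4 and 5.

In Case 1 each of the four terminals has degree $n$. Turning at every crossing in the same way gives $2n$ edge-disjoint staircase paths. The two ways of turning show that $\kappa_1=\kappa_2=2n$.

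To prove the inequality in this case, cut each path at the terminals it passes through. This does not decrease $f_1$ or $f_2$. Inner nodes have degree three, so the paths are now internally node-disjoint. By planarity, a left–right path and a top–bottom path cannot both be present. If, say, no top–bottom path is present, then $f_1+f_2$ is the number of path ends at the left and right terminals. This is at most $2n$.

Letting $n\to\infty$ gives $\gamma(\mathcal A)\le1/2$ in Cases 1–4, and $\gamma(\mathcal A)\le3/5$ in Case 5. If $\mathcal A$ is lockable, the crossing is regular by Theorem 1.1. This proves the only-if part of Theorem 1.2 and the last sentence of Theorem 1.3.

For Theorem 1.4, take $n=1$ and suppose that locking trees exist.

- In Case 1 at most two trees contain two or more terminals. Both must count for both cuts, so they contain a left–right path and a top–bottom path. This is impossible.
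- In Cases 2 and 5 the tree meeting $C$ and $D$ uses every edge, whereas $\kappa_1\ge2$.
- In Case 3 every tree that counts uses an edge at $t$. Hence two trees must each contain $s,t,u$, which requires four edges.
- In Case 4 the two trees containing $s,s'$ are the two halves of the cycle. Neither contains both $t$ and $t'$. $\square$

**If part.** We begin with node-disjoint subgraphs. For node sets $A,B$ of a graph $L$, not necessarily disjoint, let $\nu(A,B)$ be the maximum number of node-disjoint $A$–$B$ paths. Paths with one node are allowed.

An *$(A,B)$-separation* is a pair $(X,Y)$ with $A\subseteq X$, $B\subseteq Y$ and $X\cup Y=VL$, such that every edge lies within $X$ or within $Y$. Its *order* is $|X\cap Y|=|X|+|Y|-|VL|$. By Menger's theorem, the minimum order is $\nu(A,B)$.

**Lemma 2.1.** *Let $\mathcal F$ be a family of pairs of node sets of $L$, any two of which satisfy the inclusions defining laminarity. Then $L$ has node-disjoint connected subgraphs such that, for each $(A,B)\in\mathcal F$, at least $\nu(A,B)$ of them meet both $A$ and $B$.*

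*Proof.* Use induction on $|EL|$. If there is no edge, then $\nu(A,B)=|A\cap B|$, and we take all single nodes.

Let $xy$ be an edge. When contracting it, we replace node sets by their images, which preserves inclusions. If deleting $xy$, or contracting it, decreases none of the values $\nu$, then induction applies. So suppose that deletion decreases $\nu(A,B)$ and contraction decreases $\nu(C,D)$. The two pairs may coincide. We may assume $A\subseteq C$ and $B\supseteq D$.

The graph $L-xy$ has an $(A,B)$-separation $(X,Y)$ of order less than $\nu(A,B)$. The preimage of a minimum separation of $L/xy$ is a $(C,D)$-separation $(X',Y')$ of $L$. Its order must have increased in passing to $L$. Hence $x,y\in X'\cap Y'$, and its order is $\nu(C,D)$.

Now $(X\cap X',Y\cup Y')$ is an $(A,B)$-separation of $L-xy$, and $(X\cup X',Y\cap Y')$ is a $(C,D)$-separation of $L-xy$. Both are separations of $L$, because $x,y\in X'\cap Y'$. Their orders have the same sum as those of $(X,Y)$ and $(X',Y')$. This sum is less than $\nu(A,B)+\nu(C,D)$, a contradiction. $\square$

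Let $\mathcal A$ be laminar. Apply the lemma to the line graph of $G$, replacing each terminal set by the set of edges incident to it. The value $\nu$ corresponding to $(A,B)$ is at least $\kappa_{A,B}$. We obtain edge-disjoint connected subgraphs of $G$, and take their spanning trees $H_1,\dots,H_N$. At least $\kappa_{A,B}$ of them meet both $A$ and $B$. Equality holds, since each such tree uses an edge of a fixed minimum cut. This proves Theorem 1.4.

Next we transfer the choice of paths to a tree representing $\mathcal A$. Given a tree $\Gamma$ and nonempty subtrees $F_s$ $(s\in T)$, let $A_e,B_e$ be the sets of terminals whose subtrees lie in the two respective components of $\Gamma-e$. Every laminar family has a representation
$$\mathcal A=\{(A_e,B_e)\mid e\in E\Gamma\};\tag{2.1}$$
see [4] and [5, Section 3]. Conversely, partial cuts obtained in this way are pairwise laminar.

Split the nodes of degree greater than three, creating no new leaves, and replace each $F_s$ by its full preimage. The old edges give the same partial cuts as before. Each side of a new edge contains a side of an old edge, so the new edges also give partial cuts. After enlarging $\mathcal A$, we may therefore assume that $\Gamma$ has maximum degree at most three. Put $\kappa_e=\kappa_{A_e,B_e}$.

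For a subtree $W$ of $\Gamma$, call $J\subseteq EW$ *even* if every non-leaf node of $W$ is incident to zero or two edges of $J$. An even set is a node-disjoint union of paths joining leaves of $W$. The symmetric difference of two even sets is even.

**Lemma 2.2.** *There are subtrees $W_1,\dots,W_N$ of $\Gamma$, each with at least one edge, with the following properties.*

1. *Every edge $e$ belongs to exactly $\kappa_e$ of them.*
2. *For any even sets $J_i\subseteq EW_i$, there is an integral multiflow $f$ with $f(A_e,B_e)\ge|\{i\mid e\in J_i\}|$ for all $e$.*

*Proof.* Take locking trees $H_i$. Let $EW_i$ consist of the edges $e$ for which $H_i$ meets both $A_e$ and $B_e$, and discard the indices for which it is empty. If $e,e'\in EW_i$ and $g$ lies between them, then the two sides of $g$ contain a side of $e$ and a side of $e'$, respectively. Hence $g\in EW_i$. So $W_i$ is a subtree, and property 1 holds.

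Let $w$ be a leaf of $W_i$, with incident edge $e_w\in EW_i$. Choose a terminal $s(w)$ of $H_i$ whose subtree lies in the component of $\Gamma-e_w$ containing $w$. This subtree is on the same side as $w$ of every edge of $W_i$. In particular, distinct leaves give distinct terminals.

Let $Z$ be the set of nodes of odd degree in $J_i$. It consists of an even number of leaves of $W_i$. Pair the terminals $s(w)$ $(w\in Z)$ by edge-disjoint paths in $H_i$; a pairing of minimum total length has this property. If $e\in J_i$, then each side of $e$ contains an odd number of nodes of $Z$. Hence one of these paths joins $A_e$ to $B_e$. The paths for all $i$ form the required multiflow. $\square$

The if-part of Theorem 1.2 is now reduced to the following statement.

**Theorem 2.3.** *Let $\Gamma$ be a tree of maximum degree at most three. Let $W_1,\dots,W_N$ be subtrees, each with at least one edge, and let $\kappa_e$ be the number of them containing $e$.*

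1. *There are even sets $J_i\subseteq EW_i$ covering each edge $e$ at least $\frac23\kappa_e-4$ times.*
2. *There are even sets $J_i\subseteq EW_i$ covering each edge $e$ at least $\lfloor\kappa_e/2\rfloor$ times.*

We need two lemmas. The first is contained in [1, Theorem 1 and its proof]. We include a short derivation from the Hobby–Rice theorem [7]: for any $m$ integrable real functions on an interval, some $\pm1$-valued step function with at most $m$ sign changes is orthogonal to all of them.

**Lemma 2.4** ([1]). *Suppose that every letter appearing in a word appears an odd number of times. Then one occurrence of each letter can be deleted so that, in the remaining word, each letter occupies equally many odd and even positions.*

*Proof.* Let there be $m$ distinct letters, and associate position $p$ with the interval $I_p=(p-1,p)$. For a letter $v$, let $g_v$ equal $(-1)^p$ on $I_p$ if $v$ occupies position $p$, and zero elsewhere. Take $\sigma$ from the Hobby–Rice theorem, so that $\int\sigma g_v=0$ for all $v$.

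Some interval of $v$ contains a sign change, since otherwise the integral would be an odd integer. Hence each letter receives exactly one sign change, and there are no others. Delete the corresponding positions.

The deleted interval of $v$ contributes to $\int\sigma g_v$ an integer of absolute value less than one, hence zero. So the signs $(-1)^p\sigma(I_p)$ of the remaining positions of $v$ sum to zero. Between consecutive remaining positions $p<q$ there are exactly $q-p-1$ sign changes of $\sigma$. Thus these signs alternate along the remaining word. $\square$

The next lemma is the main step. We write $\chi_J$ for the characteristic vector of $J$.

**Lemma 2.5.** *Let $\Gamma$ and $W_1,\dots,W_N$ be as in Theorem 2.3, with repetitions allowed. For any even sets $J_i,J_i'\subseteq EW_i$, there are even sets $K_i\subseteq EW_i$ such that*
$$\Bigl|\sum_i\chi_{K_i}(e)-\frac12\sum_i\bigl(\chi_{J_i}(e)+\chi_{J_i'}(e)\bigr)\Bigr|\le2\qquad(e\in E\Gamma).\tag{2.2}$$

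*Proof.* Root $\Gamma$ at a leaf $r$, and call the direction away from $r$ *downward*. Every node has at most two child edges.

Each set $J_i\triangle J_i'$ is a node-disjoint union of paths joining leaves of $W_i$. Form a multigraph $M$ on $V\Gamma$ from separate copies of all these paths. For each $e\in E\Gamma$, add one or two *auxiliary* copies of $e$, so that the total number of copies of $e$ is even.

If each path is replaced by a single edge between its ends, all degrees remain even, and the auxiliary edges keep the graph connected. Hence $M$ has an Euler tour from $r$ to $r$ that traverses each of the paths without interruption.

A *transition* is a passage of the tour through a node, from one edge to the next. The last and first edges are not counted as a transition. A transition is *internal* if its two edges belong to the same one of our paths. Under an orientation of $M$, a transition is *reversing* if its edges both enter, or both leave, its node.

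An orientation of $M$ defines the sets
$$K_i=(J_i\cap J_i')\cup\{e\in J_i\triangle J_i'\mid \text{the copy of $e$ for $i$ is directed downward}\}.\tag{2.3}$$
Direct the non-auxiliary edges so that $K_i=J_i$ for all $i$, and call this the *reference orientation*. Mark the internal transitions that are reversing under it. We claim:

$(*1)$ If a marked internal transition at $v$ belongs to a path of $W_i$, then $W_i$ contains two child edges of $v$.

Otherwise the edges of $W_i$ at $v$ are the parent edge and one child edge. The even set $J_i$ contains both or neither. So their copies are both downward or both upward, and the transition is not reversing. This proves $(*1)$.

At each node with a positive even number of marked transitions, mark one further transition that involves an auxiliary edge. This is possible, because such a node is not $r$ by $(*1)$, and every node meets an auxiliary edge. List the nodes of the marked transitions in the order of the tour. Apply Lemma 2.4 to this word, and unmark the deleted transitions.

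Now orient $M$ as follows. Start by directing edges along the tour. At every transition that is still marked, switch between directing edges along the tour and against it.

At a marked transition in odd position both edges enter the node, and at one in even position both leave it. At every other transition one edge enters and one leaves. By Lemma 2.4, in-degree equals out-degree at every node other than $r$. Summing over the nodes below an edge $e$, we see that exactly half of the copies of $e$ are directed downward. At most two of the copies are auxiliary. Therefore:

$(*2)$ For the sets (2.3) given by this orientation, the left-hand side of (2.2) is at most $1$.

These sets need not be even. Say that $K_i$ has a *defect* at $v$ if $v$ is a non-leaf node of $W_i$ and has odd degree in $K_i$.

The set $K_i\triangle J_i$ consists of the edges whose copies disagree with the reference orientation. So $K_i$ has a defect at $v$ exactly when there is an internal transition for $i$ at $v$ that is reversing under one of the two orientations and not under the other. This can only be the transition that was unmarked at $v$. With $(*1)$ we obtain:

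$(*3)$ At each node $v$, at most one set $K_i$ has a defect. For that index, $W_i$ contains two child edges of $v$.

We remove the defects from the root downward. To *toggle* an edge in $K_i$ is to add it if absent and remove it if present. We ensure that every edge of $\Gamma$ is toggled in at most one set.

There is no defect at $r$. When we reach another node $v$, its parent edge has been toggled in at most one set $K_j$, and its child edges are untouched. So a defect at $v$ can occur only in $K_j$ and in the set $K_i$ of $(*3)$.

A subtree having $v$ as a non-leaf node contains a child edge of $v$. If there is just one defect, toggle such an edge in the defective set. If there are two, toggle a child edge belonging to $W_j$ in $K_j$, and toggle the other child edge in $K_i$. The latter edge belongs to $W_i$ by $(*3)$. In either case no defect remains at $v$, and nodes processed earlier are unaffected.

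At the end all the sets are even, and each sum $\sum_i\chi_{K_i}(e)$ has changed by at most one. Together with $(*2)$, this gives (2.2). $\square$

*Proof of Theorem 2.3.* (1) Colour the edges of each $W_i$ with three colours, so that the edges at a node of degree two have the same colour, and the edges at a node of degree three have distinct colours. The complement of each colour class is even.

For $k\ge1$, list $2^k$ even sets of $W_i$, using these three complements as equally as possible. Each edge of $W_i$ is in at least $\frac23(2^k-1)$ sets of the list.

Pair the sets within each list, and apply Lemma 2.5 to all pairs at once, with one copy of $W_i$ for each of its pairs. This halves the length of every list. Repeat until each list has one member. Let $x_j(e)$ be the total number of listed sets containing $e$ when the lists have length $2^j$. Then $x_{j-1}(e)\ge x_j(e)/2-2$, and hence
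$$x_0(e)\ge2^{-k}x_k(e)-2\bigl(1+\tfrac12+\dots+2^{1-k}\bigr)\ge\tfrac23(1-2^{-k})\kappa_e-4 .$$
There are only finitely many choices of $(J_1,\dots,J_N)$. One of them arises for infinitely many $k$, and it satisfies (1).

(2) Root $\Gamma$ at a leaf. From a node $v$ of degree three in $W_i$, follow each child edge downward to the first node whose degree in $W_i$ is not two. Call the two resulting paths the *branches* at $v$, and let $Q_{i,v}$ be their union. For fixed $i$, the paths $Q_{i,v}$ are edge-disjoint.

Take separate copies of all these paths, and add an auxiliary copy of each edge that they cover an odd number of times. Replace each path by a single edge between its ends. All degrees are even, so we can take an Eulerian orientation. This directs each $Q_{i,v}$ so that the numbers of upward and downward traversals of any edge differ by at most one. Thus at most $\lceil\kappa_e/2\rceil$ of these paths traverse $e$ downward.

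Each $Q_{i,v}$ now has one upward and one downward branch. Put into $J_i$ every edge of $W_i$ that lies in no downward branch. Then, proceeding from the root, add the downward branch at $v$ exactly when the parent edge of $v$ is not in $J_i$. The set $J_i$ is even and omits only edges of downward branches. This proves (2). $\square$

Lemma 2.2 and Theorem 2.3 complete the proof of Theorem 1.2.

**The best coefficient.** It remains to prove the first two assertions of Theorem 1.3. Let $\mathcal A$ be laminar, and take the representation (2.1) without splitting nodes.

If $\Gamma$ is a path, then $\mathcal A$ is a chain. Every $EW_i$ is then even, and Lemma 2.2 gives an integral multiflow locking $\mathcal A$. So $\gamma(\mathcal A)=1$.

Otherwise $\Gamma$ has three leaves. The sides of a partial cut are nonempty, so these leaves are the subtrees of three terminals $s_1,s_2,s_3$. The three leaf edges induce all three bipartitions of $\{s_1,s_2,s_3\}$, which is impossible in a chain.

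Join each of $n$ inner nodes to $s_1,s_2,s_3$, and leave the other terminals isolated. The three partial cuts have minimum cut value $n$. Every path uses an inner node, and no two edge-disjoint paths use the same one. So there are at most $n$ paths, each counting for two of the three partial cuts. Hence $\gamma(\mathcal A)\le2/3$, and Theorem 1.2 gives equality. $\square$

## 3 Concluding remarks

**The additive constant.** The constant $4$ in Theorem 1.2 cannot be replaced by a number less than $1$, even for families of bipartitions.

Let $R$ be a simple cubic graph with no perfect matching. For each node $q$ of $R$, take terminals $a_q,b_q$. For each edge $g=qq'$, take adjacent inner nodes $x_{q,g},x_{q',g}$. Join the first to $a_q,b_q$ and the second to $a_{q'},b_{q'}$. The bipartitions having $\{a_q\}$, $\{b_q\}$ or $\{a_q,b_q\}$ as a side form a laminar family. All its minimum cut values are $3$.

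Suppose that an integral multiflow has value at least $2$ for every member. We may cut its paths at terminals. At most three paths have an end in $\{a_q,b_q\}$, one through each $x_{q,g}$. Each of them counts for exactly two of the three bipartitions at $q$. Hence all three values equal $2$. In particular, exactly two of the three edges $x_{q,g}x_{q',g}$ at $q$ are used. The unused edges then give a perfect matching of $R$, a contradiction.

So the best constant lies between $1$ and $4$, and the bound $\lfloor2\kappa_{A,B}/3\rfloor$ fails for general laminar families.

That bound does hold for the singleton cuts of Lovász and Cherkassky. Put $\kappa_s=\kappa_{\{s\},T\setminus\{s\}}$, and keep only the locking trees with at least two terminals. Each terminal $s$ lies in exactly $\kappa_s$ of them. Let every tree with an odd number of terminals give up one terminal. If this loss is spread evenly over the terminals of the tree, then $s$ loses at most $\kappa_s/3$ in total. By the integrality of bipartite transportation problems, there is an integral choice in which $s$ loses at most $\lceil\kappa_s/3\rceil$. Pairing the remaining terminals within each tree gives at least $\lfloor2\kappa_s/3\rfloor$ paths ending at each $s$.

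**Crossing families.** For non-laminar families, Theorem 1.3 gives only upper bounds. We do not know whether $\gamma(\mathcal A)$ is bounded away from zero over all lockable families.

**Algorithms.** Given the representation (2.1), our proofs construct the locking trees and the multiflow with values at least $\lfloor\kappa_{A,B}/2\rfloor$ in time polynomial in the sizes of $G$ and $\Gamma$, with parallel edges counted separately. The bound $\frac23\kappa_{A,B}-4$ rests on the Borsuk–Ulam theorem through Lemma 2.4. We do not know whether a multiflow attaining it can be found in polynomial time.
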